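\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hd}{\hat d}
\newcommand{\hg}{\hat g}
\newcommand{\lab}{\operatorname{lab}}

\title{Instance-Optimal Learning of Latent Trees via Certified Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we study how many samples are needed to learn the topology of one given Gaussian or Ising latent tree model. Let $\Delta$ be the squared Hellinger distance from the model to the nearest model with another topology. Every reliable algorithm needs $\Omega(1/\Delta)$ samples on this model. We give a polynomial-time algorithm that stops with the correct tree after $\widetilde O(1/\Delta)$ samples, provided that the correlations on internal edges are bounded away from $\pm1$. The tree may have any shape and depth, its edges may be arbitrarily weak, and the algorithm is told nothing about the parameters. The method keeps a table of linear sketches of the leaves and certifies their relative positions by one-sided tests.
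\end{abstract}

\maketitle

\section{Introduction}

A latent tree model explains the dependence among observed variables by hidden variables arranged on a tree. Such models are used in hierarchical factor analysis, network tomography and phylogenetics, and the first task is always to recover the tree. One can ask three things of a method for this task: (1) Does it avoid wrong answers without prior bounds on the parameters? (2) Does it use no more samples than the model at hand requires? (3) Does it run in polynomial time?

We make the second question precise. Let $P$ be the law of the $n$ leaves, let $T$ be the tree, and set
\begin{equation}\label{eq:Delta}
\Delta=\inf\{H^2(P,Q): Q \text{ is a model of the same type on a tree other than } T\},
\end{equation}
where $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Even a learner who is told that the truth is either $P$ or its nearest competitor needs about $1/\Delta$ samples. An actual learner faces $n^{\Theta(n)}$ trees and $2n-3$ unknown real parameters. The problem is whether its task is substantially harder, either statistically or computationally. We show that it is not.

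\subsection{Guarantees based on the depth of the tree}

Most algorithms with guarantees compare correlations among a few leaves at a time. They include short quartet methods \cite{ESSW}, recursive grouping \cite{CTAW} and spectral methods \cite{ACHKSZ,SNJ}. Their sample bounds are exponential in a depth parameter of the tree, and hence polynomial in $n$ on balanced trees. The adaptive methods of \cite{DMRb,GMS} need no prior bounds on the edges, but their guarantees also depend on depth. Zhang and Tan \cite{ZT} prove an instance-dependent lower bound for Gaussian models, and match it for shallow trees. For deep trees, depth is the wrong measure. Many weakly informative leaves can jointly reveal a hidden variable, and $\Delta$ can be a constant at any depth.

\subsection{Comparison with results in the Kesten--Stigum regime}

A second line of work exploits this effect when \emph{every} edge correlation exceeds a constant larger than $1/\sqrt2$. In this Kesten--Stigum regime, $O(\log n)$ samples suffice for Ising models \cite{Mossel,DMRa,MHR,RS}. For Gaussian models, Mossel, Roch and Sly \cite{MRS} obtain $O(\log^2n)$ samples on balanced trees, and ask whether their approach extends to general trees. These are worst-case results for one class of models, and a single weak edge takes a model out of the class.

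We borrow from this literature the weighted linear estimators of hidden variables \cite{EKPS}, and their recursive construction from fresh samples \cite{MRS}. The new difficulty is that the estimators around one vertex may differ in quality by a factor polynomial in $\Delta$. Some correlations between neighboring subtrees then cannot be measured with $\widetilde O(1/\Delta)$ samples, and the algorithm has to certify the tree without them.

\subsection{Main contribution}

Write $e^{-\ell}$ for the absolute correlation on an edge, and let $f$ be the smallest $\ell$ over internal edges, capped at $1$. Our results are the following.
\begin{enumerate}
\item We give a polynomial-time sequential algorithm, called Cert-Sketch. On every model it returns a wrong tree with probability at most $\delta$. With probability at least $1-\delta$, it returns $T$ after
\[
\frac{\log(1/\delta)}{\Delta}\cdot\Big(\frac1f\log\frac{n}{\Delta}\Big)^{O(1)}
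\]
samples (Theorem \ref{thm:main}).
\item Every algorithm with the same error guarantee needs $\Omega(\log(1/\delta)/\Delta)$ samples on every model with $\Delta\le1/2$ (Theorem \ref{thm:lower}). Under the standard assumption that $f$ is a constant, Cert-Sketch is therefore optimal on each instance up to polylogarithmic factors.
\item For Ising models, $(\log n/\Delta)^{O(1)}\log(1/\delta)$ samples suffice with no assumption on $f$ (Corollary \ref{cor:ising}).
\end{enumerate}
The polylogarithmic factor is large, so the bounds cited above remain sharper within their own classes. We do not claim the optimal dependence on $f$ as $f\to0$.

\subsection{Outline}

Section \ref{sec:model} fixes notation. Section \ref{sec:idea} turns $\Delta$ into local inequalities and introduces the table of sketches. Section \ref{sec:topology} extracts the topology from the table. Section \ref{sec:algorithm} states the algorithm, and Section \ref{sec:complexity} bounds its sample complexity. Two proofs are deferred to the Appendix.

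\section{Introduction to latent tree models}\label{sec:model}

\subsection{Notation for distribution}

\begin{defn}(Latent tree model)
Let $T$ be a tree with leaf set $[n]$, $n\ge5$, whose internal vertices have degree $3$. Give each edge $e$ a number $\rho_e$ with $0<|\rho_e|<1$. A \emph{latent tree model} is a Markov random field $(X_v)$ on $T$ with $\E X_v=0$, $\E X_v^2=1$, and $\E X_uX_v=\rho_{uv}$ on edges. Its type is \emph{Gaussian} if the field is jointly Gaussian, and \emph{Ising} if $X_v\in\{-1,1\}$. Only the leaves are observed.
\end{defn}

The \emph{length} of $e$ is $\ell_e=-\log|\rho_e|$, and $d(u,v)$ is the resulting path metric. There are signs $\varsigma_v\in\{-1,1\}$ such that $\E X_uX_v=\varsigma_u\varsigma_ve^{-d(u,v)}$ for all vertices $u,v$. An edge is \emph{internal} if neither end is a leaf, and $f=\min(\{1\}\cup\{\ell_e:e\text{ internal}\})$.

\subsection{Notation for tree structure}

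\begin{defn}(Clade notation)
A \emph{clade} $F$ is one of the two vertex sets obtained by deleting an edge. Its \emph{root} $o_F$ is the end of that edge in $F$, and $|F|$ is its number of leaves. We call $F$ a \emph{leaf} if $|F|=1$, and \emph{proper} if $|F|\le n-2$. The \emph{branches} at an internal vertex $v$ are the three clades obtained by deleting $v$. The \emph{children} of a non-leaf clade $F$ are the two branches at $o_F$ contained in $F$.
\end{defn}

The \emph{median} of three vertices is the vertex common to the three paths between them. The \emph{quartet} $ij|kl$ is \emph{true} if the path from $i$ to $j$ is disjoint from the path from $k$ to $l$.

\subsection{Notation for sketches}

\begin{defn}(Sketch)
A \emph{sketch} is a nonzero combination $Z=\sum_{i\in[n]}\mu_iX_i$ in which all nonzero numbers $\mu_i\varsigma_i$ have the same sign. Its \emph{support} is $\{i:\mu_i\neq0\}$. For sketches $Z,W$ and a vertex $v$, put
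\[
d(Z,W)=-\log|\operatorname{corr}(Z,W)|,\qquad d(Z,v)=-\log|\operatorname{corr}(Z,X_v)|.
\]
\end{defn}

Summing $e^{-d(i,j)}\ge e^{-d(i,v)}e^{-d(j,v)}$ with nonnegative weights gives
\begin{equation}\label{eq:triangle}
d(Z,W)\le d(Z,v)+d(W,v),
\end{equation}
with equality if every path between the two supports passes through $v$. Likewise, if $Z$ is supported in a clade $F$ and $v\notin F$, then $d(Z,v)=d(Z,o_F)+d(o_F,v)$. For three sketches, define
\[
g(Z;W,W')=\tfrac12\big(d(Z,W)+d(Z,W')-d(W,W')\big).
\]
If they are supported in the three different branches at $v$, then $g(Z;W,W')=d(Z,v)$.

\subsection{Equation for the best sketch of a clade}

For $x,y\in[0,1)$ and $a,b>0$, let
\[
\Psi(x,y)=\frac{x+y-2xy}{1-xy},\qquad \Phi(a,b)=-\tfrac12\log\Psi(e^{-2a},e^{-2b}).
\]
Equivalently, $\frac{\Psi}{1-\Psi}=\frac{x}{1-x}+\frac{y}{1-y}$.

\begin{lemma}\label{lem:Phi}
The function $\Psi$ is nondecreasing and $1$-Lipschitz in each argument, and $\max(x,y)\le\Psi(x,y)\le x+y$. Moreover, $\Psi(cx,cy)\ge c\Psi(x,y)$ for $0<c\le1$. Hence $\Phi$ is nondecreasing, and $\Phi(a+t,b+t)\le\Phi(a,b)+t$ for $t\ge0$.
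\end{lemma}
\begin{proof}
We have $\Psi(0,y)=y$ and $\partial_x\Psi=(1-y)^2/(1-xy)^2\in[0,1]$. The derivative of $\Psi(cx,cy)/c$ in $c$ is $-2xy(1-cx)(1-cy)/(1-c^2xy)^2\le0$.
\end{proof}

Let $Z_1,Z_2$ be unit-variance linear combinations of the leaves in two different branches at $v$, with $\E Z_iX_v=\alpha_i=e^{-a_i}$. The residuals $Z_i-\alpha_iX_v$ are uncorrelated with each other and with $X_v$. The correlation $\alpha$ between $w_1Z_1+w_2Z_2$ and $X_v$ therefore satisfies
\begin{equation}\label{eq:snr}
\frac{\alpha^2}{1-\alpha^2}=\frac{(w_1\alpha_1+w_2\alpha_2)^2}{w_1^2(1-\alpha_1^2)+w_2^2(1-\alpha_2^2)}.
\end{equation}
By Cauchy--Schwarz, $|\alpha|\le e^{-\Phi(a_1,a_2)}$, with equality for $w_i=1/\sinh a_i$.

\begin{defn}(Effective length)
Put $\lambda(F)=0$ if $F$ is a leaf, and write $\lambda(F,v)=\lambda(F)+d(o_F,v)$. If $F$ has children $F_1,F_2$, put $\lambda(F)=\Phi(\lambda(F_1,o_F),\lambda(F_2,o_F))$.
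\end{defn}

By \eqref{eq:snr} and induction, $e^{-\lambda(F)}$ is the largest correlation between $X_{o_F}$ and a linear combination of the leaves of $F$. This is the electrical network recursion of \cite{EKPS}.

\section{Main idea of Cert-Sketch}\label{sec:idea}

\subsection{From the Hellinger gap to local inequalities}

The analysis uses $\Delta$ only through the following condition, in which $M\ge1$.

\begin{cond}(Local visibility)\label{cond:M}
Let $F_1,F_2,F_3$ be the branches at any internal vertex $v$, in any order. Then:
\begin{enumerate}[(i)]
\item if $F_3$ is not a leaf, then $\lambda(F_1,v)+\lambda(F_2,v)\le M$;
\item if $F_1$ is not a leaf, then $\lambda(F_1,v)+\lambda(F_2,v)\le M+2d(o_{F_1},v)$.
\end{enumerate}
\end{cond}

\begin{theorem}\label{thm:gap}
Every Gaussian or Ising latent tree model satisfies Condition \ref{cond:M} with $M=1+\frac12\log(1/\Delta)$.
\end{theorem}

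The proof is in Appendix \ref{app:gap}. The idea is that if two branches are nearly uncorrelated, then their meeting point can be moved onto a neighboring vertex with little change in $P$.

\subsection{Sample estimation of distances}

Fix $K\ge1$ and $0<\eta\le e^{-3}$, and put $\epsilon=\eta e^{-K}/6$. The algorithm works in rounds. In each round it computes a symmetric estimate $\hat c(Z,W)$ of $\E ZW$ for all pairs of stored sketches, including $Z=W$. The round is \emph{accurate} if all of these estimates satisfy
\begin{equation}\label{eq:accurate}
|\hat c(Z,W)-\E ZW|\le\epsilon\sqrt{\E Z^2\,\E W^2}.
\end{equation}
Set
\[
\hat r(Z,W)=\frac{\hat c(Z,W)}{\sqrt{\hat c(Z,Z)\hat c(W,W)}},\qquad \hd=-\log\max(|\hat r|,e^{-K}),
\]
and define $\hg$ from $\hd$ as $g$ is defined from $d$. A pair is \emph{visible} if $|\hat r|\ge e^{-K}$. In an accurate round, the error of $\hat r$ is at most $3\epsilon=\eta e^{-K}/2$. This has three consequences.
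\begin{enumerate}
\item[(E1)] Every pair satisfies $|\hd-\min(d,K)|\le\eta$.
\item[(E2)] A visible pair satisfies $|\hd-d|\le\eta$, and $\hat r$ has the correct sign.
\item[(E3)] Every pair with $d\le K-1$ is visible.
\end{enumerate}

\subsection{The table of sketches}

The algorithm does not know which sets of leaves are clades, but it can name a clade by a few leaves. A \emph{label} is an ordered pair of leaves, and a \emph{key} is an ordered pair of labels with no leaf in common. The \emph{cone} of the key $((i,j),(k,l))$ is $\{i\}$ if $i=j$. Otherwise it is the clade rooted at the median of $i,j,k$ that contains $i,j$ but not $k$.

The table stores at most one \emph{entry} for each key. An entry consists of a sketch $A$ and a number $u(A)$. Its cone is the cone of its key, $o_A$ is the root of that cone, and $i_A$ is the first leaf in the first label of its key. Thus $i_A$ lies in the cone. The keys $(L,L')$ and $(L',L)$ are \emph{opposite}.

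\begin{cond}(Valid table)\label{cond:valid}
If a key is filled, then so is its opposite, and their cones are disjoint. Every entry $A$ is a sketch supported in its cone, and
\[
d(A,o_A)\le u(A)\le d(A,o_A)+5\eta.
\]
\end{cond}

Initially, each key $((i,i),(k,k))$ holds $X_i$ with $u=0$, and all other keys are empty. This table is valid. Note that an entry need not use all leaves of its cone.

\begin{defn}(Handle)
A \emph{handle} $\mathbf A$ is either a single leaf entry $A_1=X_i$, or an ordered pair $(A_1,A_2)$ of entries with opposite keys. Its label $\lab\mathbf A$ is $(i,i)$ in the first case and $(i_{A_1},i_{A_2})$ in the second.
\end{defn}

\subsection{Testing and fusing handles}

Two handles $\mathbf A,\mathbf B$ are \emph{compatible} if they pass three tests.
\begin{enumerate}
\item[(T1)] Their entries, at most four in total, have disjoint supports and are pairwise visible.
\item[(T2)] Let $Z$ be an entry of either handle whose cone is not a leaf, and let $Z'$ be the other entry of that handle. Then $\hg(Z;Z',W)>u(Z)+2\eta$ for every entry $W$ of the other handle.
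\item[(T3)] If both handles have two entries, then
\[
\hd(A_1,B_1)+\hd(A_2,B_2)>\hd(A_1,A_2)+\hd(B_1,B_2)+4\eta.
\]
\end{enumerate}
Compatibility is symmetric. Each ordered compatible pair $(\mathbf A,\mathbf B)$ \emph{offers} an entry to the key $(\lab\mathbf A,\lab\mathbf B)$. If $\mathbf A$ is a single leaf, the offer is that leaf with $u=0$. Otherwise, put
\[
\hat a_1=\hg(A_1;A_2,B_1)+2\eta,\qquad \hat a_2=\hg(A_2;A_1,B_1)+2\eta.
\]
The offer is then
\begin{equation}\label{eq:fuse}
A=\frac{A_1}{\sqrt{\hat c(A_1,A_1)}\,\sinh\hat a_1}+\frac{\operatorname{sign}(\hat r(A_1,A_2))\,A_2}{\sqrt{\hat c(A_2,A_2)}\,\sinh\hat a_2},
\qquad u(A)=\Phi(\hat a_1,\hat a_2)+\eta.
\end{equation}
At the end of the round, each key keeps an entry with the smallest $u$ among its old entry and its offers.

\begin{lemma}\label{lem:sound}
Suppose that the table is valid and the round is accurate. Then the entries of two compatible handles have pairwise disjoint cones, and the new table is valid. The offer \eqref{eq:fuse} satisfies
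\begin{equation}\label{eq:offer}
u(A)\le\Phi\big(d(A_1,o_A),d(A_2,o_A)\big)+5\eta.
\end{equation}
\end{lemma}

\begin{proof}
We first show that no entry $W$ of one handle is supported in the cone of an entry $Z$ of the other. If that cone is a leaf, this follows from (T1). Otherwise, let $Z'$ be as in (T2), and suppose that $W$ is supported in the cone. Then $o_Z$ separates $Z'$ from both $Z$ and $W$, and \eqref{eq:triangle} gives $g(Z;Z',W)\le d(Z,o_Z)\le u(Z)$. This contradicts (T2) and (E2).

Two intersecting clades are either nested, or are both non-leaves and each contains the complement of the other. Consider one cone from each handle. Nesting has just been excluded. In the remaining case, the second entry of one handle would be supported in the cone taken from the other, which has also been excluded. Hence all the cones are pairwise disjoint.

Suppose that $\mathbf A$ has two entries, and let $v$ be the median of $i_{A_1},i_{A_2},i_{B_1}$. The cones of $A_1,A_2,B_1$ lie in the three different branches at $v$. The cone of the new key therefore has root $v$ and contains the cones of $A_1$ and $A_2$. If $\mathbf B$ is a single leaf, it lies outside the new cone. Otherwise, (T3) and (E2) give
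\[
d(o_{A_1},o_{B_1})+d(o_{A_2},o_{B_2})>d(o_{A_1},o_{A_2})+d(o_{B_1},o_{B_2}).
\]
By the four-point condition for tree metrics, the path from $o_{A_1}$ to $o_{A_2}$ is disjoint from the path from $o_{B_1}$ to $o_{B_2}$. So the two new opposite cones are disjoint.

It remains to check the offer. It is a sketch, because the sign in \eqref{eq:fuse} is correct. Put $a_i=d(A_i,v)$. By (E2), we have $a_i\le\hat a_i\le a_i+4\eta$. For positive weights, the right side of \eqref{eq:snr} is increasing in $\alpha_1$ and $\alpha_2$. Estimating the two variances reduces it by a factor no smaller than $(1-\epsilon)/(1+\epsilon)$. Therefore
\[
\Phi(a_1,a_2)\le d(A,v)\le\Phi(\hat a_1,\hat a_2)+\tfrac12\log\tfrac{1+\epsilon}{1-\epsilon}\le u(A)\le\Phi(a_1,a_2)+5\eta,
\]
where the last step uses Lemma \ref{lem:Phi}.
\end{proof}

\section{Topology finding}\label{sec:topology}

\subsection{Certifying a quartet}

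Consider four handles such that the pairs $(\mathbf A,\mathbf B)$, $(\mathbf A,\mathbf D)$ and $(\mathbf C,\mathbf D)$ are compatible. Let $A,B,C,D$ be their first entries, and put
\[
s=\hg(A;B,D)+2\eta,\qquad s'=\hg(D;C,A)+2\eta.
\]
We \emph{certify} the quartet $i_Ai_B|i_Ci_D$ if the following hold.
\begin{enumerate}
\item[(Q1)] $s+s'<\hd(A,D)-\eta$.
\item[(Q2)] The cone of $B$ is a leaf, or $s+u(B)<\hd(A,B)-\eta$.
\item[(Q3)] The cone of $C$ is a leaf, or $s'+u(C)<\hd(C,D)-\eta$.
\end{enumerate}
None of the pairs $(B,D)$, $(A,C)$ and $(B,C)$ has to be visible. This is essential for the rate $1/\Delta$.

\begin{lemma}\label{lem:quartet}
If the table is valid and the round is accurate, then every certified quartet is true.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:sound}, the cone of $A$ is disjoint from those of $B$ and $D$. Let $p$ be the last vertex shared by the paths from $o_A$ to $o_B$ and from $o_A$ to $o_D$. It separates $A$ from both $B$ and $D$, so \eqref{eq:triangle} gives $d(A,p)\le g(A;B,D)$. The pairs $(A,B)$ and $(A,D)$ are visible, and (E1) gives $\hd(B,D)\le d(B,D)+\eta$. Hence $d(A,p)\le s$.

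Define $q$ in the same way from $D,C,A$, so that $d(D,q)\le s'$. By (Q1), $p$ strictly precedes $q$ on the path from $o_A$ to $o_D$. In particular, $p\ne o_D$.

We also have $p\neq o_B$. If the cone of $B$ is not a leaf, then (Q2) gives $d(A,p)<d(A,B)-u(B)\le d(A,o_B)$. If it is a leaf, then $p=o_B$ would make this leaf an end of the path from $o_A$ to $o_D$. That is impossible, since $o_B\ne o_A$ and $p\neq o_D$.

The two paths thus diverge at $p$, so $p$ is the median of $i_A,i_B,i_D$. Similarly, $q$ is the median of $i_A,i_C,i_D$. Since $p$ strictly precedes $q$, the quartet is true.
\end{proof}

\subsection{From quartets to the tree}

The \emph{closure} of a set of quartets is obtained by repeating the following step. Choose five leaves, and add every quartet that is true in all binary trees on these leaves that agree with the quartets already known on them. This takes polynomial time and preserves truth.

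A \emph{system of representatives} assigns a leaf $h(F)\in F$ to each clade, so that every non-leaf clade has the representative of one of its children. The next lemma is a variant of the dyadic closure argument in \cite{ESSW}, and is proved in Appendix \ref{app:closure}.

\begin{lemma}\label{lem:closure}
Let $h$ be a system of representatives, and let $\mathcal Q$ be a set of true quartets. Suppose that for each internal edge, $\mathcal Q$ contains $h(F_A)h(F_B)|h(F_C)h(F_D)$, where $F_A,F_B$ are the two outer branches at one end and $F_C,F_D$ are those at the other. Then the closure of $\mathcal Q$ contains all true quartets.
\end{lemma}

\section{Cert-Sketch for empirical distributions}\label{sec:algorithm}

\begin{alg}[One run, with parameters $K,\eta,\delta'$]\label{alg:run}
\leavevmode
\begin{enumerate}
\item Initialize the table.
\item Perform $\lceil1/\eta\rceil$ rounds. In each round, draw $N_0=\lceil C_0e^{2K}\eta^{-2}\log(n/(\eta\delta'))\rceil$ fresh samples, compute each $\hat c(Z,W)$ by median of means, record all certified quartets, and update the table.
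\item If the closure of the recorded quartets is the set of all true quartets of a binary tree, return that tree. Otherwise return nothing.
\end{enumerate}
\end{alg}

Here $C_0$ is an absolute constant, and a run returns nothing if any of its operations is undefined. The tree in the last step is found by repeatedly identifying two sibling leaves and removing one of them.

\begin{alg}[Cert-Sketch, with parameter $\delta$]\label{alg:main}
For $b=1,2,\dots$, and for all integers $K\ge1$ and $k\ge3$ with $2K+3k=b$, call Algorithm \ref{alg:run} with $\eta=e^{-k}$ and $\delta'=\delta2^{-b}/b$. Stop as soon as a run returns a tree.
\end{alg}

\begin{lemma}\label{lem:accurate}
With probability at least $1-\delta$, all rounds of Cert-Sketch are accurate. On this event, it cannot return a wrong tree.
\end{lemma}

\begin{proof}
Every sketch satisfies $\E Z^4\le3(\E Z^2)^2$. This is an equality for Gaussian models. For Ising models, change signs so that all correlations and all coefficients of $Z$ are nonnegative. Any four leaves, with repetition allowed, can be paired so that the two paths share no edge. Their fourth moment is then the product of the two pair correlations. It is at most the sum of such products over all three pairings, and the claim follows by expanding $Z^4$.

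Thus $\operatorname{Var}(ZW)\le3\,\E Z^2\,\E W^2$. The median of means estimates a mean to within $\epsilon$ standard deviations, with failure probability $\gamma$, from $O(\epsilon^{-2}\log(1/\gamma))$ samples \cite{LM}. If the earlier rounds of a run were accurate, then the table holds at most $n^4$ sketches, and they are independent of the fresh samples. A union bound shows that the run contains an inaccurate round with probability at most $\delta'$. The values of $\delta'$ sum to at most $\delta$. The last assertion follows from Lemmas \ref{lem:sound} and \ref{lem:quartet}.
\end{proof}

\section{Sample complexity bound of Cert-Sketch}\label{sec:complexity}

Let $0<\delta\le1/8$. A sequential algorithm is \emph{$\delta$-correct} if, on every model of the given type, it returns a wrong tree with probability at most $\delta$.

\begin{theorem}(Sample complexity of Cert-Sketch)\label{thm:main}
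Cert-Sketch is $\delta$-correct for both types. Suppose that the model satisfies Condition \ref{cond:M}, and let $\Lambda=M+\log(n/f)$. With probability at least $1-\delta$, Cert-Sketch returns $T$ after
\[
N=O\big(e^{2M}f^{-16}\Lambda^{25}(\Lambda+\log(1/\delta))\big)
\]
samples and $n^{O(1)}N$ real operations. In particular, this holds for every model with $e^{2M}=e^2/\Delta$ and $\Lambda=O(\log(n/(f\Delta)))$.
\end{theorem}

The matching lower bound is the classical two-point argument, in the instance-wise form familiar from best-arm identification \cite{KCG}.

\begin{theorem}(Lower bound on every instance)\label{thm:lower}
Fix a model with $\Delta\le1/2$. If a $\delta$-correct algorithm returns $T$ within $N$ samples with probability at least $1-\delta$, then $N\ge\log(1/(4\delta))/(4\Delta)$.
\end{theorem}

\begin{cor}\label{cor:ising}
On every Ising latent tree model, with probability at least $1-\delta$, Cert-Sketch returns $T$ after $(\log n/\Delta)^{O(1)}\log(1/\delta)$ samples.
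\end{cor}

We first show that a run with suitable parameters succeeds whenever its rounds are accurate. The three statements are then proved in Section \ref{sec:proofs}.

\subsection{Preliminaries}

Assume Condition \ref{cond:M}, and define
\[
\omega=\tfrac12\log\frac1\eta,\quad \kappa=\frac{M\eta}{f},\quad \xi=\kappa+5\eta,\quad R=1+\Big\lceil\frac{M+2\omega}{f}\Big\rceil,\quad J=\lceil\log_2n\rceil.
\]
Until Section \ref{sec:proofs}, we consider a run with accurate rounds and with
\begin{equation}\label{eq:params}
J(R+1)\xi\le\tfrac12,\qquad K\ge M+5\omega+7.
\end{equation}
The first inequality implies $\kappa\le1/10$, $2\kappa\le f$, $\eta\le f/30$ and $JR+1\le1/\eta$.

Let $F$ be a non-leaf clade, and let $a_1\le a_2$ be the values $\lambda(F_i,o_F)$ for its children. If $F$ is proper, then Condition \ref{cond:M}(i) and Lemma \ref{lem:Phi} give
\begin{equation}\label{eq:basic}
a_1+a_2\le M,\qquad a_1-\tfrac12\log2\le\lambda(F)\le a_1\le M/2.
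\end{equation}
The analysis ignores a child that is much weaker than its sibling.

\begin{defn}(Core)
A clade is a \emph{core} if it is a leaf or if $a_2\le a_1+\omega$. For any clade $F$, pass repeatedly to the child attaining $a_1$ until a core is reached, and call that core $F^\circ$. For a non-leaf core $F$, let $F'$ be the core of its child with fewer leaves, with ties broken in a fixed way. Let $F''$ be the core of its other child.
\end{defn}

If $F$ is not a core, then $e^{-2\lambda(F)}\le(1+\eta)e^{-2a_1}$, so $a_1\le\lambda(F)+\eta/2$. A step to a non-leaf child therefore lowers $\lambda$ by at least $f-\eta/2\ge f/2$. By \eqref{eq:basic}, a proper clade reaches its core in at most $M/f+1$ steps. Hence
\begin{equation}\label{eq:core}
\lambda(F^\circ,o_F)\le\lambda(F)+\kappa.
\end{equation}
For a proper non-leaf core $F$, \eqref{eq:basic} and \eqref{eq:core} yield
\begin{equation}\label{eq:succ}
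\max\{\lambda(F',o_F),\lambda(F'',o_F)\}\le\lambda(F)+\omega+\tfrac12,
\qquad
\Phi\big(\lambda(F',o_F),\lambda(F'',o_F)\big)\le\lambda(F)+\kappa.
\end{equation}

Define a system of representatives by $h(\{i\})=i$, by $h(F)=h(F')$ for non-leaf cores, and by $h(F)=h(F^\circ)$ for the other clades. Give a non-leaf core the label $\lab F=(h(F'),h(F''))$, and give a leaf $i$ the label $(i,i)$. For disjoint cores $F,G$, write $[F,G]$ for the key $(\lab F,\lab G)$. Its cone is $F$.

Two disjoint proper cores are \emph{near} if
\[
\Gamma(F,G):=\lambda(F)+d(o_F,o_G)+\lambda(G)\le M+\omega+1.
\]
For a proper non-leaf core $F$, put $F'''=(F'')'$, or $F'''=F''$ if $F''$ is a leaf. Then $h(F''')=h(F'')$, and both $F'$ and $F'''$ have at most $|F|/2$ leaves. By \eqref{eq:basic}--\eqref{eq:succ}, the pairs $(F',F'')$ and $(F',F''')$ are near.

The \emph{full handle} of $F$ consists of the entries at $[F',F'']$ and $[F'',F']$. The \emph{starting handle} of $F$ consists of the entries at $[F',F''']$ and $[F''',F']$. Both handles have label $\lab F$ once their keys are filled. For a leaf, both terms refer to the single leaf handle.

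\subsection{Derivation of near-optimal sketches}

\begin{lemma}\label{lem:compatible}
Let $F,G$ be near, and take a full or starting handle of each. Suppose that every entry $Z$ of the first satisfies $d(Z,o_F)\le\lambda(F)+2\omega+2$, and likewise for the second. Then the two handles are compatible.
\end{lemma}

\begin{proof}
The cones are disjoint, and hence so are the supports. Entries in different handles are at distance at most $\Gamma(F,G)+4\omega+4\le K-1$. By \eqref{eq:basic}, entries in the same handle are at distance at most $M+4\omega+4\le K-1$. So (T1) follows from (E3).

If an entry $Z$ in the handle of $F$ has a non-leaf cone, then $d(o_Z,o_F)\ge f$. Thus
\[
\hg(Z;Z',W)\ge d(Z,o_F)-\tfrac32\eta\ge u(Z)+f-7\eta>u(Z)+2\eta.
\]
The same holds for $G$, which gives (T2). If neither $F$ nor $G$ is a leaf, the true sums in (T3) differ by $2d(o_F,o_G)\ge2f>8\eta$. This gives (T3).
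\end{proof}

The depth of $T$ can be of order $n$, so there are too few rounds to build each clade from all of its leaves. The starting handles let all clades of one size scale begin at once.

\begin{lemma}\label{lem:progress}
Let $0\le j\le J$ and $e_j=j(R+1)\xi$. After $jR$ rounds, for every near pair $F,G$ with $|F|,|G|\le2^j$, the key $[F,G]$ holds an entry with $u\le\lambda(F)+e_j$.
\end{lemma}

\begin{proof}
The initial table gives the case $j=0$. Assume the claim for $j-1$, and number the next $R$ rounds by $t=1,\dots,R$. All near pairs below have at most $2^j$ leaves in each core. Call a core \emph{small} if it has at most $2^{j-1}$ leaves, and put $E_t=e_{j-1}+t\xi\le1/2$. Recall that the value of $u$ at a key never increases.

\emph{The first round.} Use the full handle of each small core and the starting handle of each other core. These handles exist by the induction hypothesis. By \eqref{eq:succ}, the first entry of the handle of $F$ is within distance $\lambda(F)+\omega+1$ of $o_F$, and the second is within $\lambda(F)+2\omega+3/2$. By Lemma \ref{lem:compatible}, the key $[F,G]$ of every near pair receives an offer. By \eqref{eq:offer}, \eqref{eq:succ} and Lemma \ref{lem:Phi}, its entry satisfies from then on
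\begin{equation}\label{eq:first}
u\le\lambda(F)+E_1\ \text{ if $F$ is small},\qquad u\le\lambda(F)+\omega+\tfrac32\ \text{ in all cases}.
\end{equation}

\emph{The later rounds.} Now the full handles exist. By \eqref{eq:succ} and \eqref{eq:first}, they satisfy the hypothesis of Lemma \ref{lem:compatible} in every later round. We claim that after round $t$, the entry at $[F,G]$ satisfies
\begin{equation}\label{eq:contract}
e^{-2u}\ge e^{-2E_t}\big(e^{-2\lambda(F)}-e^{-f(t-1)}\big).
\end{equation}
This is trivial if $t=1$ or if $F$ is a leaf. Assume it for $t$, and let $(A_1,A_2)$ be the full handle of a non-leaf core $F$ after round $t$. Put $z'=e^{-2\lambda(F',o_F)}$ and $z''=e^{-2\lambda(F'',o_F)}$. Since $F'$ is small, \eqref{eq:first} gives $e^{-2d(A_1,o_F)}\ge e^{-2E_t}z'$. We also have
\[
e^{-2d(A_2,o_F)}\ge e^{-2E_t}\big(z''-e^{-f(t+1)}\big)_+.
\]
Indeed, if $F''$ is a leaf then the left side equals $z''$. Otherwise $d(o_{F''},o_F)\ge f$, and we apply \eqref{eq:contract} to $[F'',F']$. By \eqref{eq:offer}, Lemma \ref{lem:Phi} and \eqref{eq:succ}, the offer in round $t+1$ satisfies
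\[
e^{-2u}\ge e^{-10\eta-2E_t}\big(\Psi(z',z'')-e^{-f(t+1)}\big)
\ge e^{-10\eta-2E_t}\big(e^{-2\kappa}e^{-2\lambda(F)}-e^{-f(t+1)}\big).
\]
Since $2\kappa\le f$, this proves \eqref{eq:contract} for $t+1$.

Finally, $e^{-f(R-1)}\le\eta e^{-M}\le\eta e^{-2\lambda(F)}$ by \eqref{eq:basic}. So \eqref{eq:contract} with $t=R$ gives $u\le\lambda(F)+E_R+\eta\le\lambda(F)+e_j$.
\end{proof}

\subsection{Derivation of one quartet for each edge}

\begin{lemma}\label{lem:edge}
Round $JR+1$ certifies every quartet required in Lemma \ref{lem:closure}.
\end{lemma}

\begin{proof}
Fix an internal edge $xy$ of length $\ell$. Name the outer branches at $x$ and at $y$ so that
\[
\lambda(F_A,x)\le\lambda(F_B,x),\qquad \lambda(F_D,y)\le\lambda(F_C,y).
\]
Let $Y$ be the branch at $x$ that contains $y$. By \eqref{eq:basic},
\begin{equation}\label{eq:Y}
\lambda(F_D,x)\le\lambda(Y,x)+\tfrac12\log2.
\end{equation}

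\emph{Compatibility.} By Condition \ref{cond:M}(i) and \eqref{eq:core}, the pairs $(F_A^\circ,F_B^\circ)$ and $(F_C^\circ,F_D^\circ)$ are near. Since $n\ge5$, one of the four branches is not a leaf. If that branch is at $x$, then Condition \ref{cond:M}(i) and the choice of $F_A$ give $\lambda(F_A,x)+\lambda(Y,x)\le M$. By \eqref{eq:Y} and \eqref{eq:core}, the pair $(F_A^\circ,F_D^\circ)$ is then near. If that branch is at $y$, the argument is symmetric.

Take the full handles of the four cores. By Lemma \ref{lem:progress}, \eqref{eq:succ} and Lemma \ref{lem:compatible}, the three required pairs are compatible. Their first entries $A,B,C,D$ satisfy
\begin{equation}\label{eq:entries}
i_A=h(F_A),\qquad d(A,x)\le\lambda(F_A,x)+\omega+2,
\end{equation}
and likewise for $B$ at $x$ and for $C,D$ at $y$.

\emph{The invisible pairs.} We have $g(A;B,D)=d(A,x)$ and $g(D;C,A)=d(D,y)$. Put
\[
\tau=\tfrac12(d(B,D)-K)_+,\qquad \tau'=\tfrac12(d(A,C)-K)_+.
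\]
By (E1) and (E2),
\begin{equation}\label{eq:s}
s\le d(A,x)+\tau+4\eta,\qquad s'\le d(D,y)+\tau'+4\eta.
\end{equation}
Let $\ell_B=d(x,o_{F_B})$. Set $m=\ell$ if $F_B$ is a leaf, and $m=\min(\ell,\ell_B)$ otherwise. By \eqref{eq:Y}, \eqref{eq:entries} and Condition \ref{cond:M}(ii),
\[
d(B,D)\le\lambda(F_B,x)+\lambda(Y,x)+2\omega+5\le M+2m+2\omega+5\le K+2m-2.
\]
Thus $\tau\le(m-1)_+\le m-f$. By symmetry, $\tau'\le\ell-f$. If both $\tau$ and $\tau'$ are positive, then
\[
\tau+\tau'=\tfrac12\big(d(A,B)+d(C,D)\big)+\ell-K\le M+2\omega+4+\ell-K\le\ell-1.
\]
Hence $\tau+\tau'\le\ell-f$ in every case.

\emph{The tests.} Now \eqref{eq:s} gives $s+s'\le d(A,D)-f+8\eta$, which implies (Q1). If the cone of $B$ is not a leaf, then $F_B$ is not a leaf, so $\tau\le\ell_B-f$. Therefore
\[
s+u(B)\le d(A,x)+\ell_B+d(B,o_B)-f+9\eta\le d(A,B)-f+9\eta,
\]
which implies (Q2). The proof of (Q3) is symmetric.
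\end{proof}

\subsection{Proof of results}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:accurate} gives $\delta$-correctness, and we work on its event. For a small absolute constant $c$, let $k$ be the least integer with $\eta=e^{-k}\le cf^2/\Lambda^3$. Then $J=O(\Lambda)$, $R=O(\Lambda\log(1/c)/f)$ and $\xi\le6\Lambda\eta/f$. So $J(R+1)\xi=O(c\log(1/c))$, and we fix $c$ to make this at most $1/2$. With $K=\lceil M+5\omega+7\rceil$, both inequalities in \eqref{eq:params} hold. By Lemmas \ref{lem:edge} and \ref{lem:closure}, the run with these parameters returns $T$, unless an earlier run has already done so.

This run occurs at stage $b^\star=2K+3k=2M+8k+O(1)$. Hence $b^\star=O(\Lambda)$ and $e^{b^\star}=O(e^{2M}f^{-16}\Lambda^{24})$. Stage $b$ has at most $b$ runs, each using $O(e^b(b+\log(n/\delta)))$ samples. Summing over $b\le b^\star$ gives the bound on $N$. There are $O(n^4)$ entries and handles, so a round costs $n^{O(1)}N_0$ operations. The last statement follows from Theorem \ref{thm:gap}.
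\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $Q$ have another topology, and let $\mathcal E$ be the event that the algorithm returns $T$ within $N$ samples. Its probability is at least $1-\delta$ under $P$ and at most $\delta$ under $Q$. The Hellinger affinity is multiplicative over samples and cannot decrease under data processing. Thus $(1-H^2(P,Q))^N\le2\sqrt\delta$. Let $H^2(P,Q)$ tend to $\Delta$, and use $-\log(1-\Delta)\le2\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ising}]
Setting the length $\ell$ of an internal edge to zero changes an Ising model by at most $(1-e^{-\ell})/2$ in total variation. The new model is a limit of models on another tree. Since $H^2$ is at most the total variation distance, we get $\Delta\le f$. Now apply Theorem \ref{thm:main}.
\end{proof}

\subsection{Remark on a model with one weak edge}

Suppose that $f$ is a constant, that one edge has correlation $\rho$, and that all others have absolute correlation at least a constant $\theta>1/\sqrt2$. By \eqref{eq:snr} and induction, a clade avoiding the weak edge has $1/(e^{2\lambda}-1)\ge(2\theta^2-1)/(1-\theta^2)$. Every non-leaf clade has a child that avoids the weak edge and is not attached by it. Thus $\lambda=O(1)$ everywhere, and Condition \ref{cond:M} holds with $M=\log(1/|\rho|)+O(1)$. Cert-Sketch then uses $\widetilde O(\rho^{-2})$ samples. For small $\rho$ the Kesten--Stigum results do not apply, and on balanced trees the depth-based bounds are polynomial in $n$.

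\section{Conclusion}

We have shown that learning the topology of a Gaussian or Ising latent tree costs only polylogarithmically more than testing the model against its nearest competitor, when internal correlations are bounded away from $\pm1$. This holds instance by instance, in polynomial time, and without prior knowledge of the parameters. The guarantee rests on two facts: the Hellinger gap controls the correlations between the best sketches of adjacent branches, and one-sided tests can certify the positions of these sketches. It remains open whether the dependence on $f$ can be removed, and whether the polylogarithmic factor can be reduced to $O(\log n)$.

\appendix

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}

Write $X_F$ for the vector of leaves in a clade $F$. We first show that in an Ising model, the best linear estimator is within a constant factor of the posterior mean. The induction adapts Marchal's sharpening \cite{Marchal} of the percolation bound of Lyons \cite{Lyons}.

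\begin{lemma}\label{lem:posterior}
In an Ising model, $m_F=\E[X_{o_F}\mid X_F]$ satisfies $\E m_F^2\le2e^{-2\lambda(F)}$.
\end{lemma}

\begin{proof}
Let $\varphi(x)=1-\exp(-2x/(1-x))$, with $\varphi(1)=1$. Since $(\log\varphi')'=2/(1-x)-2/(1-x)^2\le0$, the function $\varphi$ is concave. Also $\varphi(0)=0$ and $\varphi'(0)=2$. It therefore suffices to prove $\E m_F^2\le\varphi(e^{-2\lambda(F)})$. This is an equality for a leaf.

Let $F$ have children $F_1,F_2$, and put $m_i=\E[X_{o_F}\mid X_{F_i}]$ and $x_i=e^{-2\lambda(F_i,o_F)}$. Passing through an edge multiplies the posterior mean by the edge correlation. By induction and concavity, $\E m_i^2\le\varphi(x_i)$.

Let $\E_0$ denote expectation under the product of the laws of $X_{F_1}$ and $X_{F_2}$. The joint law has density $1+m_1m_2$ with respect to this product, and $m_F=(m_1+m_2)/(1+m_1m_2)$. Each $m_i$ has a symmetric law. Hence
\[
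1-\E m_F^2=\E_0\frac{(1-m_1^2)(1-m_2^2)}{1+m_1m_2}=\E_0\frac{(1-m_1^2)(1-m_2^2)}{1-m_1^2m_2^2}\ge(1-\varphi(x_1))(1-\varphi(x_2)).
\]
The right side equals $1-\varphi(\Psi(x_1,x_2))$, which completes the induction.
\end{proof}

In the next lemma, edges of length zero and hidden vertices of other degrees are allowed outside $F_1$ and $F_2$.

\begin{lemma}\label{lem:unzip}
Let a vertex $v$ have branches $F_1,F_2$ and a third neighbor $w$, in a model with leaf law $P_1$. Delete $v$ and join each $o_{F_i}$ directly to $w$, keeping its correlation with $w$. Let $P_2$ be the new leaf law. Then
\[
H^2(P_1,P_2)\le2\alpha_1^2\alpha_2^2,\qquad \alpha_i=e^{-\lambda(F_i,v)}.
\]
\end{lemma}

\begin{proof}
The operation replaces the law of $(X_{F_1},X_{F_2})$ given $X_w$ by the product of its marginals, and changes nothing else. By data processing,
\[
2H^2(P_1,P_2)\le D_{\mathrm{KL}}(P_1\,\|\,P_2)\le I:=I(X_{F_1};X_{F_2}\mid X_w).
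\]
We may assume $\alpha_1^2\alpha_2^2\le1/2$. Let $\rho=\rho_{vw}$ and $m_i=\E[X_v\mid X_{F_i}]$.

In the Gaussian case, $m_i$ is a sufficient statistic of $X_{F_i}$ for $X_v$, and its correlation with $X_v$ is $\alpha_i$. The partial correlation of $m_1$ and $m_2$ given $X_w$ is
\[
\frac{\alpha_1\alpha_2(1-\rho^2)}{\sqrt{(1-\alpha_1^2\rho^2)(1-\alpha_2^2\rho^2)}}\le\alpha_1\alpha_2.
\]
Thus $I\le-\frac12\log(1-\alpha_1^2\alpha_2^2)\le\alpha_1^2\alpha_2^2$.

In the Ising case, by symmetry we may condition on $X_w=1$. Take densities with respect to the product of the unconditional laws of $X_{F_1}$ and $X_{F_2}$. The conditional joint law has density $1+\rho(m_1+m_2)+m_1m_2$, and the product of its marginals has density $(1+\rho m_1)(1+\rho m_2)$. Bounding relative entropy by $\chi^2$ divergence, and using the symmetry of $m_i$ and Lemma \ref{lem:posterior}, we obtain
\[
I\le\prod_{i=1}^2\E\frac{(1-\rho^2)m_i^2}{1+\rho m_i}=\prod_{i=1}^2\E\frac{(1-\rho^2)m_i^2}{1-\rho^2m_i^2}\le\E m_1^2\,\E m_2^2\le4\alpha_1^2\alpha_2^2.\qedhere
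\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Suppose that a model $Q$ has leaf edges of positive length, and has a hidden vertex of degree at least $4$ after its edges of length zero are contracted. Then $\Delta\le H^2(P,Q)$. Indeed, the vertex can be resolved into a binary tree other than $T$, with new edges whose lengths tend to zero. The resulting leaf laws converge to $Q$ in Hellinger distance. In the Gaussian case this uses that the leaf covariance of $Q$ is nonsingular.

Let $F_1,F_2,F_3$ be the branches at $v$, and put $a_i=\lambda(F_i,v)$ and $\ell_i=d(o_{F_i},v)$.

For (i), apply Lemma \ref{lem:unzip} with $P_1=P$ and $w=o_{F_3}$. Since $F_3$ is not a leaf, $w$ becomes a hidden vertex of degree $4$. Hence $\Delta\le2e^{-2(a_1+a_2)}$, and so $a_1+a_2\le M$.

For (ii), first suppose that $F_2$ is a leaf and $\ell_2\le\ell_1$. The clade $F_1$ is proper, so (i) gives $\lambda(F_1)\le M/2$ as in \eqref{eq:basic}. Therefore $a_1+a_2\le M/2+2\ell_1$.

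In every other case, $t=\min(\ell_1,\ell_2)$ is the length of an internal edge, and $t<\ell_2$ if $F_2$ is a leaf. Form $Q$ by joining a new vertex $v'$ to $v$ with length $t$, and reattaching $F_1,F_2$ to $v'$ with lengths $\ell_1-t$ and $\ell_2-t$. Choose the signs so that their correlations with $v$ are unchanged. An internal edge now has length zero, so $\Delta\le H^2(P,Q)$. Applying the operation of Lemma \ref{lem:unzip} to $Q$ at $v'$, with third neighbor $v$, gives back $P$. Hence $\Delta\le2e^{-2(a_1+a_2-2t)}$, and $a_1+a_2\le M+2t\le M+2\ell_1$.
\end{proof}

\section{Proof of Lemma \ref{lem:closure}}\label{app:closure}

\begin{proof}
We use induction on the number of leaves. The case of four leaves is immediate. Otherwise, choose two leaves $i,j$ with a common neighbor $x$, named so that the clade $\{i,j,x\}$ has representative $i$. Let $y$ be the third neighbor of $x$, and let $F_C,F_D$ be the outer branches at $y$.

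The leaf $j$ occurs only in the required quartet of the edge $xy$. Deleting $j$ and suppressing $x$ leaves a tree with a system of representatives and with all of its required quartets. By induction, the closure contains every true quartet that avoids $j$.

Suppose that $ij|cd$ is known for some leaves $c\in F_C$ and $d\in F_D$, and let $k$ be a fifth leaf. In the known tree on $\{i,c,d,k\}$, the leaf $i$ is adjacent to the median of $i,c,d$. So $ij|cd$ forces $j$ to attach to the edge at $i$, and the closure contains $ij|ck$ and $ij|dk$. Starting from the required quartet of $xy$ and applying this step at most twice, we obtain $ij|kl$ for all distinct leaves $k,l\notin\{i,j\}$.

Finally, on any five leaves $\{i,j,k,l,m\}$, these quartets force $i$ and $j$ to be siblings. The known quartet on $\{i,k,l,m\}$ then determines the quartet on $\{j,k,l,m\}$.
\end{proof}

\end{document}
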